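# WHICH TASKS SURVIVE RECURSIVE PRETRAINING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an attention model is repeatedly retrained on regression tasks generated by its predecessor, the linear component of the tasks displaces the quadratic one. A calibrated combination of two attention temperatures is known to preserve both. We ask what survives when a model combines $H$ temperatures and each generation learns the weights for itself. With population contexts on the sphere and fixed attention scales, we prove that every finite-energy task law converges to one with at most $H$ harmonic degrees. These need not be the lowest degrees. For sharp attention and generic polynomial tasks, the recursion computes a discrete Gauss quadrature rule for the original task spectrum: it nearly conserves $H$ moments, and the surviving degrees occur in adjacent pairs. In particular, the linear component can go extinct while an arbitrarily rare component takes most of the energy. Joint gradient flow from a sharp initialization selects the same survivors. Among training schedules $T_r=Ar^\gamma$ with large $A$, preserving more than $H$ degrees is possible exactly when $\gamma>2+1/H$.

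## 1 INTRODUCTION

Transformers pretrained on regression tasks can fit new functions from demonstrations alone (Garg et al., 2022). Anonymous (2026) asks whether this in-context learning (ICL) ability persists when each generation is trained from scratch on tasks written by the previous one. For linear–quadratic tasks, one softmax head erases the quadratic component under every polynomial training schedule of at most cubic growth. A signed combination of two attention temperatures prevents the loss.

That correction is computed from the knowledge that the tasks have exactly two components, of degrees one and two. A model without this knowledge must learn the weights from its training data, which may have more components than the model has temperatures. The components then compete: their energies determine the weights, and the weights determine their next energies. This leads to our question:

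*If a model learns to combine $H$ attention temperatures, which task components do its descendants keep?*

Each temperature acts as a low-pass filter, so a natural guess is the $H$ smoothest components. Another is the $H$ most abundant ones. We show that both guesses have the right count, and that neither identifies the survivors. Our contributions are the following.

- **A bound on the number of survivors.** At any fixed attention scales, the generated tasks converge and at most $H$ harmonic degrees remain. The original law may be anisotropic and may contain infinitely many degrees (Theorem 1).
- **An explicit limit.** For sharp attention, the survivors are the nodes of a quadrature rule for the original spectrum, and their energies approximate its weights. The rule does not depend on the scales, which may change arbitrarily between generations. A single series decides whether collapse occurs (Theorem 2).
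- **A training-time threshold for every $H$.** When all parameters are trained jointly, the critical schedule exponent is $2+1/H$. Above it, all components survive and clean risk vanishes. At or below it, the spectrum collapses to the quadrature nodes and a risk gap persists (Theorem 3).

## 2 Related work

**In-context learning.** Collins et al. (2024) show that softmax attention learns a bandwidth suited to its pretraining tasks. Chen et al. (2024) and He et al. (2025) study how several heads cooperate on a fixed linear-regression law. Cancelling smoothing bias with a signed combination of bandwidths is classical (Schucany & Sommers, 1977). Our protocol, attention parameterization and temperature views come from Anonymous (2026), the closest work to ours. It proves the cubic threshold for one view and two components, and exact preservation for two calibrated views. It does not analyze learned combinations or richer spectra.

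**Model collapse.** Shumailov et al. (2024) find that recursive training loses rare events first. Mobahi et al. (2020) prove that repeated kernel self-distillation concentrates on the leading eigenfunctions. For recursively trained diffusion models, Khelifa et al. (2026) obtain attenuation that is monotone in the Hermite degree. In these two spectral results, the model fixes the order in which components are suppressed. In our setting the order depends on the data, and a high degree can outlast a low one.

**Moment problems and reweighting dynamics.** The quadrature rule below is classical (Karlin & Studden, 1966; Prékopa, 1990), and its pairing property is Gale's (1963) evenness condition. To first order in the prediction error, our recursion follows the Physarum dynamics for linear programming (Johannson & Zou, 2012). Straszak & Vishnoi (2016) prove convergence of that flow and of a small-step discretization, and we borrow the idea of a logarithmic potential from them. Their results do not cover our update, which moves the constraints and, in Theorem 1, takes large steps in infinite dimension. Restarted conjugate gradients also reweights a spectrum through a least-squares fit (Colbrook et al., 2026). It multiplies by the squared residual, whereas generation multiplies by the squared fit.

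## 3 Preliminaries

**Tasks and spectra.** Let $d\ge2$ and let $\nu$ be the uniform probability measure on $\mathbb S^{d-1}$. A task $f\in L^2(\nu)$ has a spherical-harmonic expansion $f=\sum_{\ell\ge0}f_\ell$. Degree $\ell$ has Laplace eigenvalue $\omega_\ell=\ell(\ell+d-2)$. The *spectrum* of a task law $P$ is the sequence $p_\ell=\mathbb E_P\|f_\ell\|_{L^2(\nu)}^2$. The original law $P_0$ has unit energy and spectrum $p^{(0)}$, with support $\Lambda$.

Products of sequences are taken coordinatewise. For nonnegative weights $E$, write $\langle v,w\rangle_E=\sum_\ell E_\ell v_\ell w_\ell$ and let $\|\cdot\|_E$ be the associated seminorm.

**Attention with $H$ temperatures.** We use population contexts throughout, so averages over demonstrations become integrals. For distinct temperatures $\tau_1,\dots,\tau_H>0$ and parameters $\theta=(Q,K,u,\lambda)$, the predictor is

$$F_\theta(f,x)=\sum_{h=1}^H\lambda_h\,\frac{\int f(z)\,e^{(Qx)^\top(Kz+uf(z))/\tau_h}\,d\nu(z)}{\int e^{(Qx)^\top(Kz+uf(z))/\tau_h}\,d\nu(z)}. \tag{1}$$

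Here $Q,K\in\mathbb R^{d\times d}$, $u\in\mathbb R^d$ and $\lambda\in\mathbb R^H$. The case $H=1$ is the model of Anonymous (2026), and $H=2$ is their generator with trainable weights.

At $Q=K=\sqrt\beta I_d$ and $u=0$, view $h$ has *scale* $\beta_h=\beta/\tau_h$. The Funk–Hecke formula gives

$$F_\theta(f,\cdot)=\sum_\ell\mu_\ell f_\ell,\qquad \mu=\sum_{h=1}^H\lambda_h\,a(\beta_h),\qquad a_\ell(\beta)=\frac{I_{\ell+\alpha}(\beta)}{I_\alpha(\beta)}\in(0,1], \tag{2}$$

where $\alpha=d/2-1$ and $I_\alpha$ is the modified Bessel function. We set $a_\ell(\infty)=1$, its limiting value.

**Loss and recursion.** Let $\rho=1-\mu$. The half squared error on a law with spectrum $p$ is $L=\frac12\|\rho\|_p^2$. Generation $r$ trains $\theta_r$ on $P_{r-1}$. The law $P_r$ is that of $F_{\theta_r}(f,\cdot)$ for $f\sim P_{r-1}$, rescaled by one constant to unit energy. Its spectrum is therefore

$$p^{(r)}=\frac{E^{(r)}}{\|E^{(r)}\|_1},\qquad E^{(r)}=E^{(r-1)}(1-\rho_r)^2,\qquad E^{(0)}=p^{(0)}. \tag{3}$$

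The *clean ICL risk* is the squared error on the original law, $R_r=\|\rho_r\|^2_{p^{(0)}}$. Degree $\ell$ *survives* if $\liminf_r p^{(r)}_\ell>0$.

**Training protocols.** With *fitted weights*, each generation uses (2) at $H$ distinct scales and chooses $\lambda$ to minimize its training loss. This also describes $H$ separate isotropic heads with optimal output weights. With *joint gradient flow*, generation $r$ trains all of $\theta$ for time $T_r$:

$$\dot\theta=-\nabla L(\theta),\qquad \theta(0)=(\epsilon^{-1/2}I_d,\ \epsilon^{-1/2}I_d,\ 0,\ 0). \tag{4}$$

## 4 Main Results

### 4.1 The Number of Surviving Components

Call an $H$-element set $S\subseteq\Lambda$ *paired in $\Lambda$* if every $\ell\in\Lambda\setminus S$ has an even number of elements of $S$ above it. Equivalently, $S$ consists of pairs of consecutive elements of $\Lambda$, together with $\min\Lambda$ when $H$ is odd.

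**Theorem 1** (At most $H$ degrees survive)**.** *Let $P_0$ be any unit-energy task law. Use fitted weights at fixed scales $0<\beta_1<\dots<\beta_H<\infty$. Then:*

*1. The unnormalized energy stays above $\sum_\ell p^{(0)}_\ell a_\ell(\beta_H)>0$. Moreover, $\sum_r\|E^{(r)}-E^{(r-1)}\|_1\le C$, where $C$ depends only on $d$ and the scales.*

*2. The set $S$ of surviving degrees satisfies $1\le|S|\le H$. The descendants of $f\sim P_0$ converge in mean square to $\sum_{\ell\in S}\kappa_\ell f_\ell$, with deterministic $\kappa_\ell\neq0$.*

*3. If $|S|=H$, then $S$ is paired in $\{\ell: p_\ell^{(r)}>0\text{ for all }r\}$.*

The bound is attained, because a law with $H$ degrees is fitted exactly and never changes. Part 3 shows that the arrangement of the degrees also matters. Two views preserve a linear–cubic law exactly, but the recursion cannot converge to such a law while any quadratic energy remains.

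### 4.2 The Limiting Task Composition

Let $\Lambda$ now be finite, and define the spectral moments $M_k(E)=\sum_{\ell\in\Lambda}E_\ell\omega_\ell^k$. Thus $M_0$ is the task energy and $M_1$ is the mean squared gradient of a task.

**Assumption 4.1** (Generic polynomial tasks)**.** The set $\Lambda$ is finite, and no nonnegative sequence supported on fewer than $H$ elements of $\Lambda$ has the same moments $M_0,\dots,M_{H-1}$ as $p^{(0)}$.

For a given $\Lambda$ with $|\Lambda|\ge H$, the excluded spectra lie in finitely many hyperplanes.

**Lemma 4.1** (Discrete quadrature; classical)**.** *For $E\in[0,\infty)^\Lambda$, the problem*

$$\min\{M_H(E'):\ E'\in[0,\infty)^\Lambda,\ \ M_k(E')=M_k(E)\ \text{ for }0\le k<H\} \tag{5}$$

*has a unique solution $\mathcal Q(E)$. A feasible $E'$ equals $\mathcal Q(E)$ if and only if its support lies in a paired set.*

If the nodes could move freely in $[\min_\Lambda\omega,\infty)$, (5) would give the Gauss rule for even $H$ and the Gauss–Radau rule for odd $H$. On the discrete spectrum, pairs of neighbors take the place of the free nodes.

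Write $p^*=\mathcal Q(p^{(0)})$. Under Assumption 4.1, its support $S^*$ has exactly $H$ elements. Identify a polynomial with its values at $(\omega_\ell)_{\ell\in\Lambda}$, and set

$$q_S(\omega)=\prod_{j\in S}(\omega-\omega_j),\qquad N(E)=\min\{\|q\|_E^2:\ q\text{ monic of degree }H\}.$$

**Theorem 2** (Recursive pretraining computes a quadrature rule)**.** *Suppose Assumption 4.1 holds. There are $\epsilon_0,C>0$, depending only on $d,H,p^{(0)}$, with the following property. Let $\epsilon\le\epsilon_0$, and let generation $r$ use fitted weights at any distinct scales $\beta_{r,1},\dots,\beta_{r,H}\in[1/\epsilon,\infty)$. Define*

$$\eta_r=\frac{1}{2^HH!\,\beta_{r,1}\cdots\beta_{r,H}}.$$

*Then $p^{(r)}$ converges to a limit $p^{(\infty)}$, and:*

*1. For all $r$ and $0\le k<H$, we have $|M_k(p^{(r)})-M_k(p^{(0)})|\le C\epsilon$.*

*2. If $\sum_r\eta_r<\infty$, every degree in $\Lambda$ survives.*

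*3. If $\sum_r\eta_r=\infty$, the surviving degrees are exactly $S^*$, and $\|p^{(\infty)}-p^*\|_1\le C\epsilon$. For all large $r$,*

$$\big|R_1/\eta_1^2-N(p^{(0)})\big|\le C\epsilon,\qquad \big|R_r/\eta_r^2-\|q_{S^*}\|^2_{p^{(0)}}\big|\le C\epsilon. \tag{6}$$

Given $\Lambda$, the limiting spectrum thus remembers only $H$ moments of the original one, up to $O(\epsilon)$. With one view, the lowest degree survives. With two, the survivors are the neighboring degrees whose eigenvalues bracket the mean squared gradient $M_1(p^{(0)})$.

**Remark 4.1** (A rare component replaces the linear one)**.** Take $d=3$, $H=2$ and $\Lambda=\{1,2,3\}$, so that $\omega=(2,6,12)$. For $0<\xi<1$,

$$p^{(0)}=\Big(\frac{1-\xi}2,\ \xi,\ \frac{1-\xi}2\Big)\qquad\text{gives}\qquad p^*=\Big(0,\ \frac{5+\xi}6,\ \frac{1-\xi}6\Big),$$

since both spectra have $M_1=7-\xi$. Fix scales that are sufficiently large, depending on $\xi$. The linear component goes extinct, and the quadratic component ends with more than $5/6$ of the energy, however small $\xi$ is.

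Here $\|q_{S^*}\|^2_{p^{(0)}}=800(1-\xi)$, while the polynomial $q_{\{1,3\}}$ shows $N(p^{(0)})\le576\xi$. By (6), late generations have at least $(1-\xi)/\xi$ times the clean risk of the first, although every generation fits its weights optimally.

### 4.3 Training Time under Joint Gradient Flow

We now learn the scale and the weights together. No generation is assumed to reach an optimum.

**Theorem 3** (Training-time threshold with $H$ temperatures)**.** *Suppose Assumption 4.1 holds, the tasks under $P_0$ are uniformly bounded, and $P_0$ is invariant under orthogonal transformations of the input. There are $\epsilon_0,C>0$, depending only on $d,H,p^{(0)}$ and the temperatures, with the following property. For every $\epsilon\le\epsilon_0$, every $\gamma>0$ and all sufficiently large $A$, joint gradient flow (4) with $T_r=Ar^\gamma$ satisfies:*

*1. If $|\Lambda|=H$, then $\|p^{(r)}-p^{(0)}\|_1\le C\epsilon$ for all $r$, and $R_r\to0$.*

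*2. If $|\Lambda|>H$ and $\gamma\le2+1/H$, the surviving degrees are exactly $S^*$, and $p^{(r)}$ converges to a limit within $C\epsilon$ of $p^*$. Moreover,*

$$R_1\le CA^{-2H/(2H+1)},\qquad\liminf_{r\to\infty}R_r\ge \epsilon^{2H}/C.$$

*3. If $|\Lambda|>H$ and $\gamma>2+1/H$, then for all $r\geq 1$,*

$$p^{(r)}\ge p^{(0)}/2,\qquad R_r\le CT_r^{-2H/(2H+1)}.$$

The risk gap in part 2 does not shrink as $A$ grows. Part 1, with $\Lambda=\{1,2\}$, shows that gradient flow finds the response matching of Anonymous (2026) without being told the task family.

**Remark 4.2.** While more than $H$ degrees carry substantial energy, the learned scale grows as $T^{1/(2H+1)}$. Hence $\eta_r$ is of order $T_r^{-H/(2H+1)}$, and the threshold is the convergence boundary of the series in Theorem 2. Adding views lowers the exponent from three toward two, but a quadratic schedule never suffices.

## 5 Discussion and Conclusion

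Learning the generator changes what model collapse removes. A fixed smoother keeps the smoothest component. A fitted combination of smoothers makes its error orthogonal to each of its views, and these $H$ normal equations become approximate conservation laws across generations. The remaining drift lowers the next moment until the spectrum is a quadrature rule. As a consequence, for $H\ge2$, monitoring the energy and mean squared gradient of synthetic tasks can miss the extinction of most of their components.

Our results use population contexts. Theorems 2 and 3 also require finitely many degrees and sharp attention, where clean risks are small in absolute terms. For $H=1$, Theorem 3 has the exponent found by Anonymous (2026), but their initialization is $\epsilon=1$, which we do not cover. Identifying the survivors at moderate scales and with finite contexts remains open.

## REFERENCES

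Anonymous. Can in-context learning survive recursive pretraining? Under review at ICLR 2027, 2026.

A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 1990.

V. M. Buchstaber and A. A. Glutsyuk. Total positivity, Grassmannian and modified Bessel functions. *arXiv:1708.02154*, 2017.

S. Chen, H. Sheen, T. Wang, and Z. Yang. Training dynamics of multi-head softmax attention for in-context learning. *arXiv:2402.19442*, 2024.

M. J. Colbrook, G. Stepaniants, and A. Townsend. A complete resolution of Forsythe's conjecture. *arXiv:2609.04659*, 2026.

L. Collins, A. Parulekar, A. Mokhtari, S. Sanghavi, and S. Shakkottai. In-context learning with transformers: Softmax attention adapts to function Lipschitzness. *NeurIPS*, 2024.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, 7, 1963.

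S. Garg, D. Tsipras, P. Liang, and G. Valiant. What can transformers learn in-context? *NeurIPS*, 2022.

J. He, X. Pan, S. Chen, and Z. Yang. In-context linear regression demystified. *arXiv:2503.12734*, 2025.

A. Johannson and J. Zou. A slime mold solver for linear programming problems. *Computability in Europe*, 2012.

S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

N. B. Khelifa, R. E. Turner, and R. Venkataramanan. Recursively trained diffusion models: Limiting collapse distribution and spectral characterization. *arXiv:2606.13796*, 2026.

H. Mobahi, M. Farajtabar, and P. Bartlett. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*, 2020.

A. Prékopa. The discrete moment problem and linear programming. *Discrete Applied Mathematics*, 27, 1990.

R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*, 1969.

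W. R. Schucany and J. P. Sommers. Improvement of kernel type density estimators. *Journal of the American Statistical Association*, 72, 1977.

I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal. AI models collapse when trained on recursively generated data. *Nature*, 631, 2024.

D. Straszak and N. K. Vishnoi. On a natural dynamics for linear programming. *ITCS*, 2016. arXiv:1511.07020.

# A PROOF OF THEOREM 1

Each generation loses an amount of energy equal to its squared training error. We show that this amount also bounds the movement of the spectrum, uniformly over all degrees. We state three lemmas, deduce the theorem, and then prove the lemmas.

**Lemma A.1** (Total positivity)**.** *If $0\le\ell_1<\dots<\ell_n$ and $0<\beta_1<\dots<\beta_n\le\infty$, then $\det[a_{\ell_i}(\beta_j)]>0$.*

Given $H$ bounded basis sequences and a bounded target $g$, let $D_S$ be the determinant of the basis on an $H$-element set $S$. For an $(H+1)$-element set $J$, let $D_J$ be the determinant with $g$ appended as the last column. Rows are in increasing order. Put $E_S=\prod_{\ell\in S}E_\ell$, define $E_J$ likewise, and let $n(S,\ell)=|\{j\in S:j>\ell\}|$.

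**Lemma A.2** (Least squares averages interpolants)**.** *Suppose all $D_S,D_J$ are positive, and let $E\geq0$ be summable with at least $H$ positive entries. The residual $\rho^S$ from interpolating $g$ on $S$ and the residual $\rho$ from $E$-weighted least squares satisfy*

$$\rho^S_\ell=(-1)^{n(S,\ell)}\frac{D_{S\cup\{\ell\}}}{D_S}\quad(\ell\notin S),\qquad \rho=\sum_S\frac{E_SD_S^2}{Z}\rho^S,\qquad\|\rho\|_E^2=\sum_J\frac{E_JD_J^2}{Z}, \tag{A.1}$$

*where $Z=\sum_SE_SD_S^2$. With $\Gamma=\sup_JD_J^{-1}\sum_{\ell\in J}D_{J\setminus\{\ell\}}$,*

$$\|E\rho\|_1\le\sum_S\frac{E_SD_S^2}{Z}\|E\rho^S\|_1\le\Gamma\|\rho\|_E^2. \tag{A.2}$$

**Lemma A.3** (Uniformity in the degree)**.** *For the basis $a(\beta_1),\dots,a(\beta_H)$ and target $g=1$ on $\{0,1,2,\dots\}$, we have $\Gamma<\infty$.*

## A.1 Proof of the theorem

**Step 1: energy.** Write $E=E^{(r-1)}$ and $\rho=\rho_r$, and let $V$ be the span of the $a(\beta_h)$. The normal equations say $\langle\rho,v\rangle_E=0$ for $v\in V$. Since $1-\rho\in V$, they give $\langle\rho,1\rangle_E=\|\rho\|_E^2$. Expanding (3) yields

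$$\|E^{(r)}\|_1=\|E\|_1-\|\rho\|_E^2,\qquad\sum_\ell E^{(r)}_\ell v_\ell=\sum_\ell E_\ell v_\ell+\sum_\ell E_\ell\rho_\ell^2v_\ell\quad(v\in V).$$

The first identity gives $\sum_r\|\rho_r\|^2_{E^{(r-1)}}\le1$. The second, with $v=a(\beta_H)\in(0,1]$, gives the energy lower bound.

**Step 2: convergence.** The three lemmas imply $\|E\rho\|_1\le\Gamma\|\rho\|_E^2$. This also holds if $E$ has fewer than $H$ positive entries, since the fit is then exact on its support. Hence

$$\|E^{(r)}-E\|_1\le2\|E\rho\|_1+\|\rho\|_E^2\le(2\Gamma+1)\|\rho\|_E^2.$$

Summing proves part 1. In particular, $E^{(r)}$ converges in $\ell^1$ to a nonzero limit, whose support is $S$.

**Step 3: the survivors.** Suppose $S$ contains a set $J$ of size $H+1$. Since $D_J>0$, the restriction of $1$ to $J$ has positive distance from the restriction of $V$. The training errors would then stay bounded below, contradicting Step 1. Thus $|S|\le H$.

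For $\ell\in S$ we have $\inf_rE^{(r)}_\ell>0$, so Step 2 gives $\sum_r|\rho_{r,\ell}|<\infty$. The product $\prod_r(1-\rho_{r,\ell})$ therefore converges, and its limit is nonzero because $\ell\in S$. The total energy outside $S$ tends to zero, and the normalizers have a positive limit. This proves part 2.

**Step 4: pairing.** If $|S|=H$, then $\rho_r\to0$ on $S$ and $D_S>0$ force the weights to converge to the interpolating weights. Thus $\rho_r\to\rho^S$. Suppose $\ell\notin S$ and $n(S,\ell)$ is odd. By (A.1), $\rho^S_\ell<0$, so $E^{(r)}_\ell$ is eventually nondecreasing. Since it tends to zero, it equals zero at a finite generation. This proves part 3. □

## A.2 Proofs of the supporting lemmas

*Proof of Lemma A.1.* Buchstaber & Glutsyuk (2017) prove this for integer Bessel orders and finite scales. A Sturm-type argument covers the cases we need.

We claim that a nontrivial combination $\sum_{i\le n}c_ia_{\ell_i}$ has at most $n-1$ zeros in $(0,\infty]$. This is clear for $n=1$. For $n\geq2$, set $\psi_i(t)=I_{\ell_i+\alpha}(e^t)$, so that $\psi_i''=(e^{2t}+\alpha^2+\omega_{\ell_i})\psi_i$. Let $\psi=\sum_ic_i\psi_i$.

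If the combination has $n$ zeros, so does $\psi/\psi_1$ on $(-\infty,\infty]$. By Rolle's theorem, $\mathcal W=\psi'\psi_1-\psi\psi_1'$ has $n-1$ finite zeros. The Bessel series shows $\mathcal W(t)\to0$ as $t\to-\infty$. Therefore

$$\mathcal W'=\psi_1\sum_{i\ge2}c_i(\omega_{\ell_i}-\omega_{\ell_1})\psi_i$$

has $n-1$ zeros. Induction gives $c_2=\dots=c_n=0$, and then $c_1=0$. This proves the claim.

The determinant is thus nonzero on the connected set of ordered scales. As $\beta\to0$, $a_\ell(\beta)$ is asymptotic to a positive multiple of $\beta^\ell$. Shrinking finite scales by a common factor shows that the sign is that of the generalized Vandermonde determinant $\det[\beta_j^{\ell_i}]>0$. □

*Proof of Lemma A.2.* The averaging formula goes back to Jacobi; see also Ben-Tal & Teboulle (1990). Subtracting the interpolant from the last column of $D_{S\cup\{\ell\}}$ and expanding along that column gives the formula for $\rho^S$.

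Define $\rho$ by the stated average. All sums converge absolutely, because the determinants are bounded and $E$ is summable. Then $g-\rho$ lies in the span of the basis. Grouping terms by $J=S\cup\{\ell\}$ gives

$$E\rho=\frac1Z\sum_JE_JD_J\,c^J,$$

where $c^J$ is the vector of cofactors of the last column of $D_J$, extended by zero. Its Euclidean inner product with each basis sequence is zero, and with $g$ it is $D_J$. So $\rho$ satisfies the normal equations, and $\|\rho\|_E^2=\langle\rho,g\rangle_E$ has the stated value.

The same grouping shows that the middle term of (A.2) equals $Z^{-1}\sum_JE_JD_J\sum_{\ell\in J}D_{J\setminus\{\ell\}}$. This is at most $\Gamma\|\rho\|_E^2$. □

*Proof of Lemma A.3.* Set $\beta_{H+1}=\infty$ and $b_k=a_{k+1}/a_k$. By Lemma A.1, $b_k(\beta)$ increases strictly to $b_k(\infty)=1$. For finite $\beta$, the Bessel series gives $b_k(\beta)\sim\beta/(2k)$ as $k\to\infty$. Hence

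$$\vartheta:=\sup_{k\geq0,\ h\le H}\frac{b_k(\beta_h)}{b_k(\beta_{h+1})}<1.$$

For $J=\{\ell_1<\dots<\ell_{H+1}\}$, let $\Pi_J=\prod_{i\le H}a_{\ell_i}(\beta_i)$ be the product of the diagonal entries of $D_J$. Since $a_\ell=\prod_{k<\ell}b_k$,

$$\frac{D_J}{\Pi_J}=\sum_\sigma\operatorname{sgn}(\sigma)\,t_\sigma,\qquad t_\sigma=\prod_{j=1}^H\ \prod_{k=\ell_j}^{\ell_{j+1}-1}\Bigg[\prod_{i>j}\frac{b_k(\beta_{\sigma(i)})}{b_k(\beta_i)}\Bigg].$$

Each bracket equals one if $\sigma$ preserves $\{j+1,\dots,H+1\}$, and is at most $\vartheta$ otherwise. The same expansion bounds an $H\times H$ minor by $H!$ times its diagonal product. As $a_\ell$ decreases in $\ell$, this gives $D_{J\setminus\{\ell\}}\le H!\,\Pi_J$. It remains to show $\inf_JD_J/\Pi_J>0$.

Suppose the ratio tends to zero along a sequence. Pass to a subsequence on which $\ell_1$ and each gap $\ell_{j+1}-\ell_j$ are either constant or divergent. Divide the indices into blocks by cutting at every divergent gap. If $\ell_{H+1}\to\infty$, also cut between $H$ and $H+1$.

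Then $t_\sigma\to0$ unless $\sigma$ preserves every block. For the additional cut, this follows from the bracket with $j=H$ and $k=\ell_{H+1}-1$, which equals $b_k(\beta_{\sigma(H+1)})$. So $D_J/\Pi_J$ is, up to $o(1)$, the product of the block determinants, each divided by its diagonal product.

A singleton block contributes one. A block with constant degrees contributes a positive constant by Lemma A.1. Every other block has finite scales, divergent degrees and constant offsets $n_i$ from its first degree. Its contribution tends to $\det[\beta_j^{n_i}]/\prod_i\beta_i^{n_i}>0$. The ratio therefore has a positive limit, a contradiction. □

# B PROOF OF THEOREM 2

For sharp attention, the training residual is close to a multiple of an orthogonal polynomial. The approximation must remain accurate relative to $N(E)$ as components go extinct. Lemma B.1 provides this accuracy, and Lemma B.2 turns it into a statement about all generations.

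For $E>0$ on $\Lambda$, let $\pi_E$ be the least-squares residual of $\omega^H$ against $1,\omega,\dots,\omega^{H-1}$. Thus $N(E)=\|\pi_E\|_E^2$. The determinants in Lemma A.2 are now positive Vandermonde determinants, and $\rho^S=q_S$. That lemma gives

$$\|\pi_E\|_\infty\le C,\qquad\|E\pi_E\|_1\le CN(E). \tag{B.1}$$

It also gives $\pi_E\to q_S$ whenever $E$ tends to a sequence whose support is an $H$-element set $S$. In this appendix, $c$ and $C$ denote positive constants depending only on $d,H,p^{(0)}$.

**Lemma B.1** (Residual of sharp attention)**.** *Let the scales be distinct and at least $1/\epsilon$, with $\epsilon$ small, and put $\eta=(2^HH!\prod_h\beta_h)^{-1}$. Uniformly over $E>0$, the fitted residual is $\eta\hat\phi$, where*

$$\|\hat\phi-\pi_E\|_\infty\le C\epsilon,\qquad\|E(\hat\phi-\pi_E)\|_1\le C\epsilon N(E),\qquad\|\hat\phi\|_E^2=(1+O(\epsilon))N(E).$$

**Lemma B.2** (Perturbed recursion)**.** *Suppose Assumption 4.1 holds and $\delta$ is sufficiently small. Suppose that for $1\le r\le\bar r$, with $E=E^{(r-1)}$, we have $\rho_r=\eta_r\phi_r$ and*

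$$0<\eta_r\le\delta,\qquad\|\phi_r-\pi_E\|_\infty\le\delta,\qquad\|E(\phi_r-\pi_E)\|_1\le\delta\big(N(E)+r^{-2}\big). \tag{B.2}$$

*Then $E^{(r)}>0$ and $|M_k(E^{(r)})-M_k(p^{(0)})|\le C\delta$ for $k<H$ and $r\le\bar r$. If $\bar r=\infty$, then $E^{(r)}$ converges, and:*

*1. If $\sum_r\eta_r<\infty$, the limit is positive on $\Lambda$.*

*2. Otherwise, the limit has support $S^*$ and lies within $C\delta$ of $p^*$. In this case $N(E^{(r)})=O(\exp(-c\sum_{j\le r}\eta_j))$ as $r\to\infty$.*

## B.1 Proof of the theorem

By Lemma B.1 and induction, (B.2) holds at every generation with $\delta=C\epsilon$. Lemma B.2 gives the claims about the spectrum, since normalization divides by $M_0(E^{(r)})=1+O(\epsilon)$. Finally,

$$R_r/\eta_r^2=\|\phi_r\|^2_{p^{(0)}}=\|\pi_{E^{(r-1)}}\|_{p^{(0)}}^2+O(\epsilon).$$

At $r=1$ the main term is $N(p^{(0)})$. When $\sum_r\eta_r=\infty$, it converges to $\|q_{S^*}\|^2_{p^{(0)}}$. This proves (6). □

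## B.2 Proofs of the supporting lemmas

*Proof of Lemma 4.1.* The feasible set is nonempty and compact, and the constraints have rank $H$. Hence the linear program has an optimal basis $S$ with nonnegative reduced costs. These costs are the values of $q_S$, which are nonzero off $S$. They are positive off $S$ exactly when $S$ is paired.

For any paired $S$, the difference $M_H(E')-\sum_\ell E'_\ell q_S(\omega_\ell)$ is constant on the feasible set. So a feasible point supported in $S$ is optimal, and every other optimum is then also supported in $S$. Invertibility of the Vandermonde matrix gives uniqueness. □

We record two consequences. For $|J|=H+1$, let $w^J_\ell=\prod_{j\in J\setminus\{\ell\}}(\omega_\ell-\omega_j)^{-1}$ on $J$, and zero elsewhere. This divided-difference functional annihilates polynomials of degree below $H$ and takes the value one on monic polynomials of degree $H$.

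**(i)** *If $E\neq\mathcal Q(E)$, some $w^J$ has all its positive entries in the support of $E$.*

Every vector in a subspace is a sum of minimal-support vectors of that subspace whose nonzero entries agree with it in sign (Rockafellar, 1969). Apply this to $E-\mathcal Q(E)$ in the common kernel of $M_0,\dots,M_{H-1}$, whose minimal-support vectors are the multiples of the $w^J$. Since $M_H(E-\mathcal Q(E))>0$, one summand is a positive multiple of some $w^J$. At its positive entries, $E>\mathcal Q(E)\ge0$.

**(ii)** *There are $\delta_1,c_0>0$ such that the following holds whenever $E\geq0$ and $\Delta:=\max_{k<H}|M_k(E)-M_k(p^{(0)})|\le\delta_1$. The sequence $\mathcal Q(E)$ has support $S^*$ and lies within $C\Delta$ of $p^*$. Also $M_0(E)\in[\frac12,2]$, and at least $H$ entries of $E/M_0(E)$ exceed $c_0$.*

For small $\Delta$, the solution of the moment equations on $S^*$ is positive and within $C\Delta$ of $p^*$. It equals $\mathcal Q(E)$ by Lemma 4.1. The last claim follows from Assumption 4.1 by compactness.

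*Proof of Lemma B.1.* Put $\tilde a(s)=a(1/s)$. Hankel's expansion (DLMF, 10.40.1) states that, uniformly as $z\to\infty$ in $|\arg z|\le\pi/4$,

$$I_m(z)\sim\frac{e^z}{\sqrt{2\pi z}}\sum_{k\ge0}\frac{(-1)^k\prod_{j=1}^k(4m^2-(2j-1)^2)}{k!\,(8z)^k}.$$

Expansions of analytic functions in a sector can be differentiated termwise, so each $\tilde a_\ell$ is smooth on $[0,\infty)$. Since $(\ell+\alpha)^2=\omega_\ell+\alpha^2$, its $k$-th Taylor coefficient at zero is a polynomial in $\omega_\ell$ of degree $k$, with leading coefficient $(-1/2)^k/k!$.

Let $s_h=1/\beta_h$. Using divided differences, define

$$v_k=(-2)^kk!\,\tilde a[s_1,\dots,s_{k+1}]\quad(0\le k<H),\qquad g=(-2)^HH!\,\tilde a[s_1,\dots,s_H,0]. \tag{B.3}$$

By the Hermite–Genocchi formula, these are smooth functions of the nodes. They lie within $O(\epsilon)$ of fixed monic polynomials of degrees $k$ and $H$, respectively. The $v_k$ span the same space as the $a(\beta_h)$. Newton's interpolation formula, evaluated at zero, reads

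$$1=\tilde a(0)=\sum_{k<H}\frac{s_1\cdots s_k}{2^kk!}\,v_k+\eta g. \tag{B.4}$$

Thus $\hat\phi$ is the least-squares residual of $g$ against the $v_k$.

Each determinant $D_S,D_J$ of this system is its Vandermonde counterpart times $1+O(\epsilon)$. The same then holds for $Z$ and for every term in (A.1), uniformly in $E$. Summing the absolute errors gives the three estimates, where the second uses the middle expression in (A.2). □

*Proof of Lemma B.2.* **Step 1: moments.** By (B.1) and (B.2), $\|\rho_r\|_\infty\le C\eta_r\le\frac12$, so the energies stay positive. Write $E=E^{(r-1)}$ and $N_{r-1}=N(E)$. Expanding (3) gives

$$E^{(r)}-E=-2\eta_rE\pi_E+e_r,\qquad\|e_r\|_1\le C\delta\eta_r(N_{r-1}+r^{-2}). \tag{B.5}$$

Orthogonality gives $M_k(E\pi_E)=0$ for $k<H$ and $M_H(E\pi_E)=N_{r-1}$. For small $\delta$, it follows that

$$M_H(E^{(r)})-M_H(E^{(r-1)})\le-\eta_rN_{r-1}+r^{-2}.$$

Since $M_H\ge0$, we obtain $\sum_r\eta_rN_{r-1}\le C$. Therefore $\sum_r\|e_r\|_1\le C\delta$, which proves the moment bounds. By (B.1) and (B.5), the increments of $E^{(r)}$ are summable. So a limit $E^{(\infty)}$ exists when $\bar r=\infty$. If $\sum_r\eta_r<\infty$, the products $\prod_r(1-\rho_{r,\ell})^2$ are positive, which proves part 1.

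**Step 2: identifying the limit.** Suppose $\sum_r\eta_r=\infty$ and $E^{(\infty)}\ne\mathcal Q(E^{(\infty)})$. Take $w^J$ from (i) and set $\Psi_r=\sum_\ell w^J_\ell\ln E^{(r)}_\ell$. Entries with a positive coefficient have positive limits, and all entries are bounded above. Hence $\Psi_r$ is bounded below. On the other hand, $\pi_E$ is monic of degree $H$, so

$$\Psi_r-\Psi_{r-1}=2\sum_\ell w^J_\ell\ln(1-\eta_r\phi_{r,\ell})=-2\eta_r(1+O(\delta))\le-\eta_r.$$

This is a contradiction. Thus $E^{(\infty)}=\mathcal Q(E^{(\infty)})$, and (ii) gives its support and location.

**Step 3: the rate.** Now $\pi_{E^{(r)}}\to q_{S^*}$, which is positive off $S^*$. For large $r$ and $\ell\notin S^*$, we therefore have $E^{(r)}_\ell\le e^{-c\eta_r}E_\ell^{(r-1)}$. The bound $N(E)\le\|q_{S^*}\|_E^2$ completes the proof. □

# C PROOF OF THEOREM 3

We show that the weights track their least-squares optimum while the scale grows, with enough accuracy to apply Lemma B.2. Constants in this appendix may also depend on the temperatures, but not on $\epsilon$, $A$ or $\gamma$. The symbol $\asymp$ denotes two-sided bounds with such constants.

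**Lemma C.1** (One generation of joint training)**.** *Let $P$ be a uniformly bounded, orthogonally invariant, unit-energy law. Suppose its spectrum $p$ has support $\Lambda$ and at least $H$ entries above $c_0$. For small $\epsilon$, the flow (4) stays in the family $Q=K=\sqrt\beta I_d$, $u=0$. At every time $T\ge\epsilon^{-2H-1}$, its residual is $\eta\phi$, where*

$$\eta\asymp\big(\epsilon^{-2H-1}+N(p)T\big)^{-H/(2H+1)},\qquad\|\phi-\hat\phi\|_\infty\le C\epsilon^3N(p)+Ce^{-cT^{3/(2H+1)}}. \tag{C.1}$$

*Here $\eta$ and $\hat\phi$ are those of Lemma B.1 at the scales $\beta(T)/\tau_h$.*

## C.1 Proof of the theorem

Choose $A\ge\epsilon^{-2H-1}$ so large that the exponential term in (C.1), at $T=Ar^\gamma$, is at most $\epsilon r^{-2}$ for all $r$. Generation by (2) preserves boundedness and orthogonal invariance.

If $E^{(r-1)}$ is positive and lies in the neighborhood described in (ii), Lemmas B.1 and C.1 give (B.2) at generation $r$, with $\delta=C\epsilon$. For small $\epsilon$, Lemma B.2 then shows that $E^{(r)}$ is positive and lies in the same neighborhood. By induction, (B.2) and (C.1) hold at every generation.

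We also have $R_r=\eta_r^2\|\phi_r\|^2_{p^{(0)}}$. If $|\Lambda|>H$, then $N(p^{(0)})>0$. Since $\phi_r$ is within $\delta$ of a bounded monic polynomial of degree $H$, this gives

$$R_r\asymp\eta_r^2. \tag{C.2}$$

*Case $|\Lambda|=H$.* The first $H$ moments determine the spectrum, so Lemma B.2 gives $\|p^{(r)}-p^{(0)}\|_1\le C\epsilon$. Here $N=0$ and $\hat\phi=0$, so (C.1) gives $R_r\to0$.

*Case $|\Lambda|>H$ and $\gamma\le2+1/H$.* The bound on $R_1$ follows from (C.1) and (C.2). Since $T_r\le Ar^{2+1/H}$,

$$r\eta_r\ge c\big(\epsilon^{-2H-1}r^{-2-1/H}+A\,N(p^{(r-1)})\big)^{-H/(2H+1)}. \tag{C.3}$$

The right side is bounded away from zero, so $\sum_r\eta_r=\infty$. Lemma B.2 identifies the limit and gives $N(p^{(r)})\to0$.

Substituting this back into (C.3) yields $r\eta_r\to\infty$. The rate in Lemma B.2 then shows that $N(p^{(r)})$ decays faster than every power of $r$. Thus $N(p^{(r-1)})T_r\to0$, and (C.1) gives $\eta_r\asymp\epsilon^H$ for large $r$. The risk gap follows from (C.2).

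*Case $|\Lambda|>H$ and $\gamma>2+1/H$.* Suppose $p^{(j)}\ge p^{(0)}/2$ for all $j<r$. Then $N(p^{(j)})\ge N(p^{(0)})/2$ for these $j$, so $\eta_j\le CT_j^{-H/(2H+1)}$ for $j\le r$. For large $A$,

$$\Big|\ln\frac{E^{(r)}_\ell}{p^{(0)}_\ell}\Big|\le C\sum_{j\le r}\eta_j\le CA^{-H/(2H+1)}\sum_{j\ge1}j^{-\gamma H/(2H+1)}\le\frac{\ln2}2.$$

After normalization, $p^{(r)}\ge p^{(0)}/2$. This closes the induction, and (C.2) gives the risk bound. □

## C.2 Proof of Lemma C.1

**Step 1: symmetry.** The loss is smooth and nonnegative, so its gradient flow exists for all time. It is invariant under the isometries $(Q,K,u)\mapsto(OQO^\top,OKO^\top,Ou)$ for orthogonal $O$. The flow therefore stays in their fixed subspace, where $Q=qI_d$, $K=kI_d$ and $u=0$.

On this subspace the loss depends on $(q,k)$ only through $\beta=qk$. Thus $\dot q=-k\,\partial_\beta L/d$ and $\dot k=-q\,\partial_\beta L/d$, and $q=k$ persists. This is the reduction used by Anonymous (2026) for one view.

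Put $s=1/\beta$, and let $X(s)$ be the matrix with columns $\tilde a(\tau_hs)$. Then $\rho=1-X\lambda$ and

$$\dot\lambda=X^\top(p\rho),\qquad\dot\beta=-\frac{2\beta}d\partial_\beta L=\frac2d\langle\rho,s\,\partial_s\rho\rangle_p. \tag{C.4}$$

The estimates in Step 2 hold while $s\le4\epsilon$. Steps 3 and 4 show that this condition is never violated.

**Step 2: distance from the fitted weights.** Take $v_k(s)$ and $g(s)$ from (B.3), with nodes $s_h=\tau_hs$. Define

$$W=[v_0,\dots,v_{H-1}],\qquad\Sigma=\operatorname{diag}(1,s,\dots,s^{H-1}),\qquad\Theta=\operatorname{diag}(0,1,\dots,H-1).$$

Newton's formula gives $X=W\Sigma B$, where $B_{kh}=\prod_{j\le k}(\tau_h-\tau_j)/((-2)^kk!)$ is a constant invertible triangular matrix. By (B.4), there is a vector $\lambda^*$, independent of $s$, with $1=X\lambda^*+\eta g$. Here $\eta$ is a constant multiple of $s^H$.

The Gram matrix $G=W^\top\operatorname{diag}(p)W$ satisfies $cI\preceq G\preceq CI$, because $H$ entries of $p$ exceed $c_0$. Let $b=G^{-1}W^\top(pg)$, so that $\hat\phi=g-Wb$. The functions $W,g,G,b$ and their $s$-derivatives are bounded. Set

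$$z=b-\eta^{-1}\Sigma B(\lambda-\lambda^*),\qquad\zeta=(z^\top Gz)^{1/2}\asymp|z|.$$

Then, differentiating at fixed $\lambda$,

$$\rho=\eta(\hat\phi+Wz),\qquad s\,\partial_s\rho=\eta\big[Hg-W\Theta(b-z)+sg'-sW'(b-z)\big].$$

Write $N=N(p)$. The residual $\hat\phi$ is orthogonal to the columns of $W$. Lemma B.1 and (B.1) give $\langle\hat\phi,g\rangle_p=(1+O(\epsilon))N$ and $\|p\hat\phi\|_1\le CN$. Therefore (C.4) becomes

$$\dot\beta=\frac{2}{d}\eta^2\big[HN(1+O(\epsilon))+O(\zeta+\zeta^2)\big]. \tag{C.5}$$

Since $\dot\lambda=\eta B^\top\Sigma Gz$, we also have

$$\dot z=-\Sigma BB^\top\Sigma Gz+\frac{\dot s}{s}\big[sb'+(HI-\Theta)(b-z)\big].$$

Now differentiate $\zeta^2$, using $|B^\top\Sigma Gz|\ge cs^{H-1}\zeta$ and $|\dot s|/s=s|\dot\beta|$. For some $c_1>0$ and almost every time,

$$\dot\zeta\le-2c_1s^{2H-2}\zeta+Cs|\dot\beta|(1+\zeta). \tag{C.6}$$

**Step 3: the initial phase.** By (C.4),

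$$\frac d{dt}|\lambda-\lambda^*|^2=2\langle\rho,\eta g-\rho\rangle_p\le\eta^2\|g\|_p^2-\|\rho\|_p^2\le\eta^2(C-\zeta^2).$$

Let $t_0=\epsilon^{-2H}$. Integrate until $t_0$, or until $\epsilon\beta$ leaves $[\frac12,2]$ if that happens earlier. On this interval $\eta^2\asymp1/t_0$, so $\int\eta^2(1+\zeta^2)\,dt\le C$.

By (C.5), $\beta$ moves by at most $C$ on this interval. For small $\epsilon$, the early exit is therefore impossible. The integral bound then gives a time $t_1\le t_0$ with $\zeta(t_1)\le C_1$, for a constant $C_1\geq1$.

**Step 4: tracking.** Consider times after $t_1$, for as long as $\zeta\le2C_1$ and $s\le4\epsilon$. Equation (C.5) gives $|\dot\beta|\le Cs^{2H}(N+\zeta)$. For small $\epsilon$, (C.6) then gives $\dot\zeta\le-c_1s^{2H-2}(\zeta-C\epsilon^3N)$. With $U(t)=\int_{t_1}^ts^{2H-2}$, we obtain

$$\zeta(t)\le C\epsilon^3N+C_1e^{-c_1U(t)}. \tag{C.7}$$

Substituting into (C.5) gives

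$$\dot\beta=\chi(t)s^{2H}N+h(t),\qquad c\le\chi\le C,\qquad|h|\le Cs^{2H}e^{-c_1U}.$$

Because $dU=s^{2H-2}dt$, we have $\int_{t_1}^t|h|\le C\epsilon^2$. Thus $\beta\ge\beta(t_1)-C\epsilon^2$ and $\zeta\le\frac32C_1$. Neither boundary can be reached, so these estimates hold for all $t\ge t_1$.

**Step 5: growth of the scale.** The function $\bar\beta=\beta-\int_{t_1}^th$ is comparable to $\beta$ and satisfies $\frac d{dt}\bar\beta^{2H+1}\asymp N$. For $T\ge\epsilon^{-2H-1}\ge2t_0$, integration gives

$$\beta(T)^{2H+1}\asymp\epsilon^{-2H-1}+NT.$$

This is the first estimate in (C.1). The same integration gives $\beta(t)\le CT^{1/(2H+1)}$ on $[t_1,T]$, so $U(T)\ge cT^{3/(2H+1)}$. Since $\phi-\hat\phi=Wz$, the second estimate follows from (C.7). □
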